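\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\def\F{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\U{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bone{\mathbf{1}}
\def\bu{\mathbf{u}}

\begin{document}
\title{A Data-Rate Theorem for Ergodic Stochastic Control\\ in the Strong Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ergodic control of a uniformly elliptic, weakly dissipative diffusion in $\bR^n$ with controlled drift and volatility, assuming that the optimal feedback is essentially unique and gives a continuous volatility. We ask how much a controller who observes the driving noise must be told about the state. Let $h$ be the sum of the positive Lyapunov exponents, along the optimal process, of the variational equation dual to the classical adjoint. Every data rate above $h$ allows exact optimality from every initial state. Under an observability condition and an invariance condition, every rate below $h$ forces a fixed loss from almost every initial state. No uniform hyperbolicity is assumed. The invariance condition is automatic when the control enters the drift additively and the volatility does not depend on the state, but it cannot be dropped in general.
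\end{abstract}

\section{Introduction}

Ergodic control deals with costs averaged over an infinite horizon, and one of its attractions is that the initial state ought to be forgotten. In the strong formulation the Brownian motion $W$ is fixed, a control is an adapted process $u$, and the cost of starting from $x$ is
\begin{equation}
J(x,u)=\limsup_{t\to\infty}\frac1t\,\bE\int_0^t L(X_s,u_s)\,ds .
\label{cost}
\end{equation}
Cohen and Fedyashov \cite{CF} adopt this formulation in order to control the volatility. They assume a strongly dissipative drift, relate this to the solvability of the adjoint BSDE, and attach to each control process one ergodic cost, the same for all $x$. They end by asking how to treat weakly dissipative drifts in the strong formulation. If drift and volatility are jointly dissipative, as in \cite{OTV}, two solutions driven by the same control approach each other, so a control which is optimal for one initial state is optimal for all. Under weak dissipativity and nondegenerate noise, the optimal \emph{value} is still independent of $x$ (see, e.g.\ \cite{DHT,BC,MZ}). We show that the optimal \emph{control process} may have to depend on $x$, and we measure this dependence exactly.

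To do so, we let the controller observe $W$, but learn about the state only through a channel of finite rate. Let $\chi_1\ge\dots\ge\chi_n$ be the Lyapunov exponents of the derivative of the state in its initial value, taken along the optimal process with the control frozen, and set
\[
h=\sum_{i}\max(\chi_i,0).
\]
We work with uniformly elliptic, weakly dissipative dynamics, and with an essentially unique optimal feedback whose volatility is continuous (Assumptions \ref{A1} and \ref{A2}). We prove the following.
\begin{itemize}
\item Any rate above $h$ suffices for exact optimality from every initial state (Theorem \ref{upper}).
\item Suppose that $\chi_1<0$, the volatility does not depend on the state, and the drift is strongly dissipative outside a ball. Then one control process is optimal for all initial states (Theorem \ref{single}).
\item Under conditions of observability and invariance (Assumptions \ref{A3} and \ref{A4}), any rate below $h$ raises the average cost by a fixed amount, almost surely, from almost every initial state (Theorem \ref{lower}).
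\end{itemize}
Corollary \ref{model} gives a class of problems, in any dimension and with a general weakly dissipative drift, for which all four assumptions hold automatically.

For linear systems, data-rate theorems in terms of the unstable eigenvalues are classical \cite{NE,TM}; see \cite{Sav} for optimal control. For deterministic nonlinear systems, exact formulas are known near an equilibrium \cite{NEMM} and on uniformly hyperbolic control sets \cite{dSK}. For nonlinear stochastic systems, the closest results we know are the necessary conditions for stability and ergodicity in \cite{Yuk,GKY1,GKY2}. There the controller does not see the noise, and the rate is bounded below by the mean logarithm of a determinant, on the whole space or on part of a given splitting. The full determinant corresponds to $\chi_1+\dots+\chi_n$, which may be negative when $h>0$. We are not aware of an earlier exact formula for a nonlinear stochastic optimal control problem.

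The lower bound is the harder part. Rare interventions cost almost nothing on average, yet they can destroy Lyapunov exponents by exchanging expanding and contracting directions, as in the Bochi--Ma\~n\'e theorem \cite{Boc}. To exclude this we use the fact that controls cannot anticipate the noise, together with an argument of Furstenberg and Kifer \cite{FK}. We then estimate volumes in the spirit of Ma\~n\'e's proof of Pesin's formula \cite{Man} (see \cite{LY} for random maps). The upper bound uses the zooming idea of \cite{BL}, and Theorem \ref{single} uses ideas from synchronisation \cite{PC,FGS}.

Section 2 sets up the problem and gives an example. Section 3 shows that nearly optimal processes resemble the optimal one most of the time. Sections 4 and 5 treat rates above and below $h$. Section 6 verifies the assumptions and collects the results, and Section 7 lists what remains open.

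\section{Setup}

In this section we fix the notation, record some standard estimates and define the rate of a control scheme.

\subsection{The forward dynamics}

Let $W$ be an $n$-dimensional Brownian motion in a filtration $(\F_t)$ satisfying the usual conditions, and let $\U$ be a compact metric space. A \emph{control} is a predictable $\U$-valued process, and the state solves
\begin{equation}
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad X_0=x\in\bR^n .
\label{sde}
\end{equation}

\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item The functions $b$ and $\sigma$ are continuous, and smooth in $x$. Each $x$-derivative of positive order is bounded and continuous on $\bR^n\times\U$.
\item The $n\times n$ matrices $\sigma$ and $\sigma^{-1}$ are bounded.
\item The drift is weakly dissipative: $\langle b(x,w),x\rangle\le C-\alpha|x|^2$ for some $C,\alpha>0$.
\item The cost $L$ is bounded, continuous, and uniformly Lipschitz in $x$.
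\end{enumerate}
\end{assumption}

\noindent For a fixed control, (\ref{sde}) generates a flow of smooth diffeomorphisms $F_{s,t}$ (see Chapter 4 of \cite{Kun}). The \emph{velocity} $V_t=\nabla F_{0,t}(x)$ satisfies
\begin{equation}
dV_t=\nabla_xb(X_t,u_t)V_t\,dt+\sum_i\nabla_x\sigma_i(X_t,u_t)V_t\,dW^i_t,\qquad V_0=I,
\label{vel}
\end{equation}
where $\sigma_i$ is the $i$th column of $\sigma$. This equation is dual to the adjoint BSDE of \cite{CF}: if $(Y,Z)$ solves the latter, then $V_t'Y_t+\int_0^tV_s'\nabla_xL\,ds$ is a local martingale. We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and
\[
M(s,T,y)=2+\sup_{s\le t\le s+T}\Big(\|\nabla F_{s,t}(y)^{-1}\|+\sup_{|z-y|\le1}\big(\|\nabla F_{s,t}(z)\|+\|\nabla^2F_{s,t}(z)\|\big)\Big).
\]
By the \emph{strong law} we mean the strong law of large numbers for martingale differences with bounded second moments.

\begin{lemma}\label{basic}
There are constants $C_0,T_0\ge1$ such that the following hold for every control, every $s\ge0$ and every $T\ge T_0$.
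\begin{enumerate}[(i)]
\item If $y$ is $\F_s$-measurable, then $\bE[M(s,T,y)|\F_s]\le e^{C_0T}$.
\item We have $\langle X_{s+T}\rangle\le\frac12\langle X_s\rangle+\zeta$, where $\zeta\ge0$ is $\F_{s+T}$-measurable and $\bE[\zeta^2|\F_s]\le C_0^2$. Hence $\limsup_NN^{-1}\sum_{j<N}\langle X_{jT}\rangle\le2C_0$ a.s.
\item For all $p\ge1$, $\sup_t\bE\sup_{[t,t+1]}|X|^p<\infty$ and $\limsup_tt^{-1}\int_0^t|X_r|^pdr<\infty$ a.s.
\item Let $\gamma$ be an $\F_s$-measurable Lipschitz path with $\gamma_0=X_s$. On the event that $|\gamma|,|\dot\gamma|\le a$, the conditional probability given $\F_s$ that $\sup_{t\le t_1}|X_{s+t}-\gamma_t|<\epsilon$ is at least a positive constant depending only on $a,t_1,\epsilon$ and the data.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivatives of the flow and the inverse of its gradient solve a triangular system of linear equations with bounded coefficients. Their conditional moments therefore grow at most exponentially in $T$, and Sobolev's inequality on the unit ball gives (i).

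By It\^o's formula, $d\langle X\rangle\le(C-\alpha\langle X\rangle)dt+\vartheta\,dW$ with $\vartheta$ bounded. Variation of constants and the strong law give (ii). The same calculation for $\langle X\rangle^p$ gives (iii).

For (iv), set $\Delta_t=X_{s+t}-\gamma_t$ and $z_t=\epsilon^2-|\Delta_t|^2$. Until $z$ vanishes, the drift of $z^3$ is at least
\[
12z|\sigma'\Delta|^2-Cz^2\ge c\epsilon^2z-C'z^2\ge-C''z^3 .
\]
So $e^{C''t}z_t^3$, stopped at zero, is a submartingale, and the probability in question is at least $e^{-C''t_1}$.
\end{proof}

\subsection{The problem}

For $w\in\U$ let $\cL^w=b(x,w)'\nabla+\frac12\Tr(\sigma\sigma'(x,w)\nabla^2)$. The next result is of a known type (see \cite{AL,BC}), and we recall the argument.

\begin{proposition}\label{hjb}
There exist $\lambda\in\bR$ and $v\in C^2(\bR^n)$, with $v$, $\nabla v$ and $\nabla^2v$ of polynomial growth, such that $\min_w\{\cL^wv(x)+L(x,w)\}=\lambda$ for all $x$.
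\end{proposition}

\begin{proof}
The value $v_\epsilon$ of the problem with discount rate $\epsilon$ is a $C^2$ solution of $\min_w\{\cL^wv_\epsilon+L\}=\epsilon v_\epsilon$, with $|\epsilon v_\epsilon|\le\|L\|_\infty$. It obeys the interior $C^{2,\gamma}$ estimates for uniformly elliptic Bellman equations \cite{Kry,Saf}. Take a closed ball $B$, centred at $0$, outside which $\cL^w|x|^2\le-1$. Its hitting time has mean at most $|x|^2$, so
\[
|v_\epsilon(x)-v_\epsilon(0)|\le\omega_\epsilon+2\|L\|_\infty|x|^2,\qquad\omega_\epsilon:=\max_B|v_\epsilon-v_\epsilon(0)| .
\]
Suppose $\omega_\epsilon\to\infty$ along a sequence. Then a subsequence of $(v_\epsilon-v_\epsilon(0))/\omega_\epsilon$ converges to a $C^2$ solution of $\min_w\cL^w\bar v=0$ with $\bar v(0)=0$ and $\max|\bar v|=1$, contrary to the strong maximum principle. So $\omega_\epsilon$ is bounded, and a subsequence of $(v_\epsilon-v_\epsilon(0),\epsilon v_\epsilon(0))$ converges to a solution $(v,\lambda)$. The interior estimates on balls of radius $\langle x\rangle^{-1}$ give the growth bounds.
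\end{proof}

\noindent We fix such a pair and define the continuous function
\[
\nu(x,w)=\cL^wv(x)+L(x,w)-\lambda\ge0 .
\]
By It\^o's formula and Lemma \ref{basic}(iii), every control satisfies
\begin{equation}
\frac1t\int_0^tL(X_s,u_s)\,ds=\lambda+\frac1t\int_0^t\nu(X_s,u_s)\,ds+o(1)\quad\text{a.s.}
\label{gap}
\end{equation}
In particular $J(x,u)\ge\lambda$. We call $u$ \emph{optimal from $x$} if equality holds. Fix a Borel map $\phi:\bR^n\to\U$ with $\nu(x,\phi(x))=0$ for all $x$.

\begin{assumption}\label{A2}
For almost every $x$, $\phi(x)$ is the only zero of $\nu(x,\cdot)$. The matrix $\bar\sigma(x)=\sigma(x,\phi(x))$ is continuous.
\end{assumption}

\noindent This holds, for example, if $\U$ is a convex subset of a Euclidean space, $b$ and $\sigma\sigma'$ are affine in $w$, and $L$ is strictly convex in $w$. Discontinuous feedbacks are allowed when the volatility is not controlled. \emph{Assumptions \ref{A1} and \ref{A2} are in force from now on.}

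Equation (\ref{sde}) with $u_t=\phi(X_t)$ has a weak solution, which is unique in law and strong Feller (Chapters 7 and 10 of \cite{SV}). We write $\bP_x$ for the law of $(W,X,V)$, where $V$ solves (\ref{vel}). Note that $\phi$ is \emph{not} differentiated in (\ref{vel}).

By Lemma \ref{basic} this process is irreducible and has an invariant probability $\mu$, of full support. By the theorems of Khas'minskii and Doob \cite{DPZ,KS}, the law of $X_t$ under $\bP_x$ is equivalent to $\mu$ for $t>0$, and converges to $\mu$ in total variation. The convergence is uniform on compact sets by Dini's theorem, since a product of two strong Feller kernels is continuous in total variation.

The multiplicative ergodic theorem \cite{Arn} now gives constants $\chi_1\ge\dots\ge\chi_n$ such that, $\bP_\mu$-a.s.\ and in $L^1$,
\[
\lim_{t\to\infty}t^{-1}\log\|\wedge^iV_t\|=h_i:=\chi_1+\dots+\chi_i ,
\]
where $\wedge^i$ is the $i$th exterior power. Let $k$ be the number of positive exponents. With $h_0=0$ we have $h=h_k=\max_ih_i$.

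\begin{definition}
A \emph{scheme} consists of a period $\tau>0$, finite alphabets $\mathcal A_0,\mathcal A_1,\dots$, and
\begin{itemize}
\item a coder, that is, $\mathcal B(\bR^n)\otimes\F_{j\tau}$-measurable maps $s_j:\bR^n\times\Omega\to\mathcal A_j$;
\item a controller, which assigns to each word in $\mathcal A_0\times\dots\times\mathcal A_j$ a control on the interval $(j\tau,(j+1)\tau]$.
\end{itemize}
From the initial state $x$ it applies the control $u^x$ selected on each interval by the word $(s_0(x),\dots,s_j(x))$. Its \emph{rate} is $\limsup_m(m\tau)^{-1}\sum_{j<m}\log|\mathcal A_j|$. The \emph{critical rate} $R^*$ is the infimum of the rates of schemes for which $u^x$ is optimal from $x$, for every $x$.
\end{definition}

\begin{remark}
The coder knows $x$ and the noise, and hence the state. The controller knows the noise, so all it lacks is $x$. A single control process is a scheme whose alphabets have one letter.
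\end{remark}

\subsection{Illustration in one dimension}\label{illus}

If $n=1$ and $\sigma$ does not depend on $x$, then $\chi_1=\int b_x(x,\phi(x))\,\mu(dx)$. Thus $-\chi_1$ is the mean of the coefficient which acts as a discount rate in the adjoint BSDE. For an explicit case, let $c>0$, $\U=[-c,c]$, $\sigma=1$ and
\[
\psi(x)=c\int_0^xe^{-y^2}dy,\qquad b(x,w)=-x+\psi(x)+w,\qquad L(x,w)=(w+\psi(x))^2 .
\]
We can take $v=0$, $\lambda=0$ and $\phi=-\psi$. The optimal process solves $dX=-X\,dt+dW$, and so $\chi_1=c/\sqrt2-1$. The drift $b$ is strongly dissipative only for $c<1$. Theorem \ref{main} will show that one control serves all initial states for $c<\sqrt2$, while $R^*=c/\sqrt2-1$ for $c>\sqrt2$. The optimal state process is the same for all $c$, so the critical rate cannot be read off from the closed-loop dynamics.

\section{Structural properties of nearly optimal processes}

The purpose of this section is to transfer information from the laws $\bP_x$ to arbitrary controls of small excess cost. We first make the convergence to the exponents uniform.

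\begin{lemma}\label{expo}
For compact $K$ and each $i$, $\sup_{x\in K}\bE_x\big|T^{-1}\log\|\wedge^iV_T\|-h_i\big|\to0$ as $T\to\infty$.
\end{lemma}

\begin{proof}
For fixed $t_0$, replacing $V_T$ by $V_TV_{t_0}^{-1}$ changes the logarithm by a quantity bounded in $L^1$. For large $t_0$, the law of $X_{t_0}$ is close to $\mu$ in total variation, uniformly on $K$. The normalised logarithms are bounded in $L^2$ by Lemma \ref{basic}(i), so the claim follows from the convergence under $\bP_\mu$.
\end{proof}

\noindent We identify a control with the measure $\bu=\delta_{u_t}(dw)\,dt$. Measures on $[0,T]\times\U$ with Lebesgue first marginal form a compact space in the weak topology. Let $\cW_T$ be its product with $C([0,T];\bR^n\times\bR^n\times GL_n)$, and let $\Xi=(W,X,V,\bu)\in\cW_T$. In the next two lemmas $K\subset\bR^n$ is compact and $\Sigma$ is a compact metric space.

\begin{lemma}\label{stab}
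Consider a sequence of controlled processes, on arbitrary filtered spaces, with $\F_0$-measurable $(X^m_0,\xi^m)\in K\times\Sigma$ converging in law to $\rho$. If $\int_0^T\nu(X^m_t,u^m_t)dt\to0$ in probability, then $(\xi^m,\Xi^m)$ converges in law to $\int\delta_\xi\otimes\bP_x\,\rho(dx,d\xi)$.
\end{lemma}

\begin{proof}
Moment estimates for $X$, $V$ and $V^{-1}$ give tightness. In a limit point, write the measure component as $\bu_t(dw)dt$. The coefficients are continuous, so $(W,X,V)$ solves the martingale problem whose generator is the $\bu_t$-average of the controlled generators, in the filtration generated by $\xi$ and all the coordinates. Moreover, $\iint\nu(X_t,w)\bu_t(dw)dt=0$.

The diffusion matrix of $X$ is uniformly elliptic, so by Krylov's estimate (Chapter 2 of \cite{Kry}) $X$ spends no time in any given Lebesgue null set. Assumption \ref{A2} then gives $\bu_t=\delta_{\phi(X_t)}$ for almost every $t$. Computing quadratic variations shows that $X$ and $V$ solve (\ref{sde}) and (\ref{vel}) with $u=\phi(X)$. Uniqueness in law identifies the limit.
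\end{proof}

\begin{lemma}\label{freq}
Let $T,\beta>0$ and let $p$ be a positive integer. Suppose $B\subset\Sigma\times\cW_{pT}$ is closed and
\[
\sup_{x\in K,\,\xi\in\Sigma}\bP_x\big((\xi,\Xi)\in B\big)<\beta .
\]
Then there is a constant $C$ such that, for every initial state, every control and all $\F_{jT}$-measurable $\xi_j\in\Sigma$, almost surely
\[
\#\{j<N:X_{jT}\in K,\ (\xi_j,\Xi_j)\in B\}\le\beta N+C\int_0^{NT}\nu(X_t,u_t)\,dt+o(N).
\]
Here $\Xi_j$ is the process restarted at time $jT$, with noise $W_{jT+\cdot}-W_{jT}$ and velocity $V_{jT+\cdot}V_{jT}^{-1}$.
\end{lemma}

\begin{proof}
By Lemma \ref{stab} and the portmanteau theorem, there is $\epsilon>0$ such that $\bP((\xi,\Xi)\in B)\le\beta$ for every process started in $K$ with $\bE[1\wedge\int_0^{pT}\nu\,dt]\le\epsilon$. Hence every process started in $K$ satisfies
\[
\bP((\xi,\Xi)\in B)\le\beta+\epsilon^{-1}\bE\Big[1\wedge\int_0^{pT}\nu\,dt\Big].
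\]
Apply this after time $jT$, conditionally on an arbitrary event of $\F_{jT}$ contained in $\{X_{jT}\in K\}$. It follows that
\[
\bone_{\{X_{jT}\in K,\ (\xi_j,\Xi_j)\in B\}}-\beta-\epsilon^{-1}\Big(1\wedge\int_{jT}^{(j+p)T}\nu\,dt\Big)
\]
has nonpositive mean given $\F_{jT}$. It is bounded and $\F_{(j+p)T}$-measurable. The strong law along each residue class modulo $p$ gives the result, with $C=p/\epsilon$.
\end{proof}

\section{Rates above $h$}

We state the main result of this section first. Its proof rests on a procedure for tracking the state.

\begin{theorem}\label{upper}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and let $R>h$. There is a scheme of rate at most $R$, with a fixed alphabet and adapted to the filtration of $W$, such that for every $x\in\bR^n$
\[
\lim_{t\to\infty}\frac1t\int_0^tL(X_s,u^x_s)\,ds=\lambda\quad\text{a.s.}
\]
In particular $J(x,u^x)=\lambda$.
\end{theorem}

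\subsection{Tracking the state}

For $A\in GL_n$ and an integer $q\ge1$, set
\[
\theta_q(A)=2\sqrt n\max_{1\le i\le n}\big(\|\wedge^iA\|/q\big)^{1/i}.
\]
The image of the unit ball under $A$ is covered by $q$ balls of radius $\theta_q(A)$. Indeed, let $r$ be the maximum above and let $\varsigma_i$ be the singular values of $A$. Enclose the image in a box with half-sides $\varsigma_i$, and cut the $i$th side into $\max(1,\lfloor\varsigma_i/r\rfloor)$ equal parts. This gives at most $q$ boxes, with half-sides at most $2r$. The centres can be chosen measurably in $A$, and for $q=1$ the centre is $0$.

A \emph{plan} of length $T$ assigns measurably to each $y\in\bR^n$ a control on $[0,T]$ adapted to $W$. We write $V^y$ for the velocity when this control is used from $y$.

Fix $c>0$, $T$, $q$, and a plan for each block $[jT,(j+1)T]$. Put $\bar r=e^{-(2c+C_0)T}$ and $x_j=X_{jT}$. Suppose that at time $jT$ both parties know a point $\hat x_j$ and a radius $r_j\le\bar r$ with $|x_j-\hat x_j|\le r_j$. The controller applies the control which the plan assigns to $\hat x_j$, driven by the increments of $W$ after $jT$. At the end of the block both parties know
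\[
f_j=F_{jT,(j+1)T},\qquad\theta_j=\max\{\theta_q(\nabla f_j(\hat x_j)),e^{-2cT}\},\qquad M_j=M(jT,T,\hat x_j).
\]
By Taylor's formula, $x_{j+1}$ lies in one of $q$ known balls of radius
\[
r_{j+1}=r_j(\theta_j+M_j\bar r).
\]
If $r_{j+1}>\bar r$, we say that tracking \emph{fails}. Otherwise the coder names such a ball, and its centre becomes $\hat x_{j+1}$.

\begin{lemma}\label{track}
For each $c>0$ there are a closed ball $K$ and a time $T_1$ with the following property. Let $T\ge T_1$, and suppose that all the plans satisfy
\begin{equation}
\bE\max\{\log\theta_q(V_T^y),-2cT\}\le-cT,\qquad y\in K .
\label{plan}
\end{equation}
Then there is $r_*>0$ such that tracking, started at a stopping time $jT$ with $|\hat x_j|\le1$ and $r_j=r_*$, ever fails with conditional probability at most $1/2$. If it never fails, then almost surely $M_jr_j\to0$.
\end{lemma}

\begin{proof}
Put $\gamma=cT/(2C_0)$ and $a=4C_0(C_0+c)/c$, and let $K$ have centre $0$ and radius $a+1$. If $\hat x_j\notin K$, then $\langle x_j\rangle\ge a$. So by Lemma \ref{basic}(ii), the increments of $\log r_j+\gamma\langle x_j\rangle$ are at most
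\[
D_j=\log(\theta_j+M_j\bar r)+\gamma\zeta_j-(C_0+c)T\,\bone_{\{\hat x_j\notin K\}} .
\]
If $\hat x_j\in K$, the logarithm has conditional mean at most
\[
-cT+e^{2cT}\bar r\,\bE[M_j|\F_{jT}]\le-cT+1 .
\]
In all cases it lies between $-2cT$ and $\log(3\sqrt nM_j)$. Also $\gamma\zeta_j$ has conditional mean at most $cT/2$. Hence $\bE[D_j|\F_{jT}]\le1+\log(3\sqrt n)-cT/2$, which is at most $-1$ for large $T$. The conditional second moments of the $D_j$ are bounded by a constant $C_2$. After a failure, set $D_j=-1$.

By the H\'ajek--R\'enyi inequality for martingales, the partial sums of the $D_j$ exceed $2C_2$ with probability at most $\sum_{m\ge1}C_2(2C_2+m)^{-2}\le1/2$. Since $\langle x_j\rangle\le3$ at the start, we may take $r_*=\bar re^{-3\gamma-2C_2}$. If tracking never fails, the strong law shows that $r_j$ decays exponentially. By the Borel--Cantelli lemma, $M_j\le j^2$ eventually.
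\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $c=(R-h)/(2n)$, take $K$ from Lemma \ref{track}, and put $q=\lfloor e^{RT}\rfloor$. By Lemma \ref{expo}, $T^{-1}\log\theta_q(V_T)$ converges in $L^1(\bP_x)$, uniformly on $K$, to $\max_{i\ge1}(h_i-R)/i\le-2c$. Fix $T\ge T_1$ such that $q\ge2$ and
\[
\sup_{x\in K}\bE_x\max\{\log\theta_q(V_T),-2cT\}\le-\tfrac32cT .
\]

Consider the plan which cuts $[0,T]$ into $2^i$ equal intervals. On each it applies the value of $\phi$ at the position, at the start of that interval, of the solution issued from $y$. As $i\to\infty$, we have $\int_0^T\nu\,dt\to0$ in probability along this solution, uniformly in $y\in K$. By Lemma \ref{stab} and uniform integrability, these plans satisfy (\ref{plan}) for all $i\ge i_1$, say. In block $j$ we use $i=i_1+j$.

The scheme has period $T$ and two modes. In the search mode, a constant control is applied, and the coder reports at each time $jT$ whether $|x_j|\le r_*$. When this happens, tracking starts from $\hat x_j=0$. When tracking fails, the search resumes. By Lemma \ref{basic}(ii), $x_j$ returns infinitely often to a fixed ball. By Lemma \ref{basic}(iv) and the conditional Borel--Cantelli lemma, every search therefore ends. By Lemma \ref{track}, almost surely some tracking phase lasts forever.

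During this phase, the solution issued from $\hat x_j$ stays within $M_jr_j\to0$ of $X$ throughout block $j$. The largest oscillation of $X$ over a sampling interval of that block has fourth moment $O(2^{-j})$, so it tends to zero almost surely. Thus $u_t=\phi(y_t)$ with $|y_t-X_t|\to0$. Since $\nu$ is continuous and $\nu(y,\phi(y))=0$, we obtain $\nu(X_t,u_t)\bone_{\{|X_t|\le a\}}\to0$ for every $a$. By polynomial growth and Lemma \ref{basic}(iii), the remaining times contribute $O(1/a)$ to the time average of $\nu$. The result follows from (\ref{gap}) and bounded convergence.
\end{proof}

\subsection{One control for all initial states}

When $\chi_1<0$, tracking needs no messages. Under a further condition, the noise can take over the search as well.

\begin{theorem}\label{single}
Suppose Assumptions \ref{A1} and \ref{A2} hold, $\chi_1<0$, and $\sigma$ does not depend on $x$. Suppose also that, for some $\alpha_0,a_0>0$,
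\begin{equation}
\langle\nabla_xb(x,w)y,y\rangle\le-\alpha_0|y|^2\qquad\text{for all }|x|\ge a_0,\ y\in\bR^n,\ w\in\U .
\label{outside}
\end{equation}
Then there is a control, adapted to the filtration of $W$, which is optimal from every $x\in\bR^n$.
\end{theorem}

\begin{proof}
Take $q=1$ and $c=-\chi_1/2$, and note that $\theta_1(A)=2\sqrt n\|A\|$. Choose $T$ and the plans as in the previous proof. Let $u$ and $\hat X$ be the control and the state obtained by following these plans from $\hat X_0=0$. Let $X$ be the solution with the same control and any initial state.

For $q=1$, the centres in the tracking procedure simply follow $\hat X$. So by Lemma \ref{track} and the end of the previous proof, it suffices to show that almost surely
\begin{equation}
|\hat X_{jT}|\le1\quad\text{and}\quad|X_{jT}-\hat X_{jT}|\le r_*\qquad\text{for infinitely many }j .
\label{meet}
\end{equation}

By Lemma \ref{basic}(ii), there is $a_1$ such that $|X_{jT}|,|\hat X_{jT}|\le a_1$ for infinitely many $j$. Let $C_b$ be the Lipschitz constant of $b$, let $D=2a_1e^{C_b}$, and fix $z$ with $|z|=a_0+D+2$. From such a time $jT$, consider the path which moves linearly from $\hat X_{jT}$ to $z$ in unit time, rests for a time $t_1$, and moves linearly to $0$ in unit time. By Lemma \ref{basic}(iv), $\hat X$ stays within distance $1$ of this path with conditional probability bounded below.

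The difference $X-\hat X$ has no martingale part. On this event its norm is at most $D$ when the rest begins. It then decays at rate $\alpha_0$, because the segment joining the two points lies where (\ref{outside}) holds. At the end of the path it is at most $De^{C_b-\alpha_0t_1}$. Choose $t_1$ so that this is at most $r_*$ and $t_1+2$ is a multiple of $T$. The conditional Borel--Cantelli lemma gives (\ref{meet}).
\end{proof}

\section{Rates below $h$}

A converse needs two more conditions. The first says that the optimal control depends on enough of the state. Something of this kind is necessary, since a constant feedback requires no information.

\begin{assumption}[Observability]\label{A3}
There are countably many Borel functions $G_1,G_2,\dots$ of the paths $(W,\bu)$ on $[0,\infty)$ such that, $\bP_\mu$-a.s., $X_0=G_i(W,\bu)$ for some $i$.
\end{assumption}

\noindent The second stops the controller from steering its error into a direction which is known in advance to grow slowly. When $h>0$, define
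\begin{align*}
H&=\{\xi\in\wedge^k\bR^n:\limsup_tt^{-1}\log|\wedge^kV_t\,\xi|<h\},\\
S(x)&=\{\xi\in\wedge^k\bR^n:\bP_x(\xi\in H)=1\}.
\end{align*}
The top exponent $h$ of $\wedge^kV$ is simple, by the choice of $k$. So $H$ is $\bP_\mu$-a.s.\ a hyperplane, and $S(x)$ is a proper subspace for $\mu$-a.e.\ $x$.

\begin{assumption}[Invariance]\label{A4}
If $h>0$, then $S(x)$ equals a fixed subspace $S$ for $\mu$-a.e.\ $x$, and for every control the maps $\wedge^k\nabla F_{s,t}(y)$ almost surely preserve $S$.
\end{assumption}

\noindent This holds, in particular, if $S(x)=\{0\}$ almost everywhere. Section \ref{verify} gives simple criteria for both assumptions.

\begin{theorem}\label{lower}
Suppose Assumptions \ref{A1}--\ref{A4} hold, and let $0\le R<h$. There exists $\eta>0$ such that, for every scheme of rate at most $R$ and Lebesgue almost every $x$,
\[
\liminf_{t\to\infty}\frac1t\int_0^tL(X_s,u^x_s)\,ds\ge\lambda+\eta\quad\text{a.s.}
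\]
In particular $J(x,u^x)\ge\lambda+\eta$.
\end{theorem}

\subsection{Uniform growth of volumes}

Write $|\xi|_S=\dist(\xi,S)$, and let $\Sigma$ be the unit sphere of $S^\perp$. The following lemma adapts the argument of \cite{FK}.

\begin{lemma}\label{grow}
Suppose $h>0$ and Assumption \ref{A4} holds. For compact $K$ and $\beta>0$,
\[
\sup_{x\in K,\,\xi\in\Sigma}\bP_x\big(\log|\wedge^kV_T\,\xi|_S\le(h-\beta)T\big)\to0
\]
as $T\to\infty$ through the integers.
\end{lemma}

\begin{proof}
Put $\Phi_t=\wedge^kV_t$. We first claim that, $\bP_\mu$-a.s.,
\begin{equation}
t^{-1}\log|\Phi_t\xi|_S\to h\qquad\text{for all }\xi\notin H .
\label{quot}
\end{equation}
By the multiplicative ergodic theorem, $|\det\Phi_t|$ grows at the sum of all the exponents of $\Phi$, and $H$ has a basis whose growth rates are the exponents other than $h$. Now
\[
|\det\Phi_t|\,\dist(\xi,H)=\dist(\Phi_t\xi,\Phi_tH)\,|\det(\Phi_t|_H)| .
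\]
By Hadamard's inequality, $\dist(\Phi_t\xi,\Phi_tH)$ grows at rate at least $h$. Since $S=\Phi_tS\subset\Phi_tH$, the claim follows.

Let $\bar\xi_m\in\Sigma$ be the normalised projection of $\Phi_m\xi$ on $S^\perp$. As $S$ is invariant, $(X_m,\bar\xi_m)$ is a Markov chain, and $\log|\Phi_m\xi|_S$ is a sum of one-step increments with conditional mean $g(x,\xi)=\bE_x\log|\Phi_1\xi|_S$. By Lemmas \ref{basic} and \ref{stab}, the chain is Feller and $g$ is bounded and continuous.

Suppose that $\liminf_T\inf_{K\times\Sigma}T^{-1}\bE_x\log|\Phi_T\xi|_S<h$. The corresponding mean occupation measures are tight, and a limit point is an invariant probability under which $g$ has mean less than $h$. Some ergodic component has the same property, and its first marginal is $\mu$. By Birkhoff's theorem, for almost every $(x,\xi)$ under this component,
\[
\lim_mm^{-1}\log|\Phi_m\xi|_S<h\qquad\bP_x\text{-a.s.}
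\]
By (\ref{quot}) this forces $\xi\in S(x)=S$, which is impossible.

By Lemma \ref{expo}, the nonnegative variable $T^{-1}(\log\|\Phi_T\|-\log|\Phi_T\xi|_S)$ therefore has mean tending to zero, uniformly on $K\times\Sigma$. A second use of Lemma \ref{expo} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We will sort the initial states of nearly optimal cost into classes. There will be about $e^{Rt}$ classes at time $t$, each of volume at most about $e^{-ht}$.

Choose a coordinate $k$-plane $E_0$ whose unit $k$-vector $\xi_0$ is not in $S$. Given a scheme, an initial state $x$ and a block length $T$, let $F$ be the flow of the control $u^x$, and put
\begin{gather*}
f_j=F_{jT,(j+1)T},\qquad x_j=X_{jT},\qquad A_j=\nabla f_j(x_j),\qquad m_j=\lceil\log M(jT,T,x_j)\rceil,\\
E_{j+1}=A_jE_j,\qquad\xi_{j+1}=\wedge^kA_j\,\xi_j,\qquad g_j=\log\frac{|\xi_{j+1}|}{|\xi_j|},\qquad\bar g_j=\log\frac{|\xi_{j+1}|_S}{|\xi_j|_S}.
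\end{gather*}
There are only countably many words, so all these flows can be defined outside one null set by composing the flows attached to the words. All quantities are then measurable in $(x,\omega)$, and $f_j$ depends on $x$ only through the symbols sent.

We have $|g_j|,|\bar g_j|\le nm_j$. By Lemma \ref{basic}(i), $\bP(m_j>C_0T+1+s\,|\,\F_{jT})\le e^{-s}$. So by the strong law there is a constant $C_1$, independent of $T\ge T_0$, such that for each $x$, almost surely,
\begin{equation}
\sum_{j<N}m_j^2\le C_1^2T^2N
\label{sq}
\end{equation}
for all large $N$. We also fix $c_n\ge1$ such that a ball of radius $r$ meets at most $c_n\max(1,r/d)^n$ cubes of a grid whose cubes have diameter $d$.

\medskip\noindent\textbf{Step 1: Choice of constants.}
Fix $\delta>0$ with $5\delta\le h-R$ and $12\delta\le\chi_k$. Let $\beta\in(0,\delta)$. Below, $\varepsilon$ stands for various quantities which tend to zero with $\beta$ and do not depend on $T$, $N$ or the scheme. We fix $\beta$ so that each of them is at most $\delta/2$.

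Let $K$ be the closed ball of radius $2C_0/\beta$ about $0$. By Lemma \ref{basic}(ii), the indices with $x_j\notin K$ have upper density at most $\beta$. Choose $i_0$ with $\bP_\mu(X_0\notin\{G_1,\dots,G_{i_0}\})<\beta/3$.

Put $\bar m=(C_0+1)T+1$. We call an index $j$ \emph{typical} if $m_j\le\bar m$ and
\begin{equation}
\bar g_j>(h-\beta)T,\qquad\big|\log\|\wedge^iA_j\|-h_iT\big|<\beta T\quad(1\le i\le n).
\label{typ}
\end{equation}
By Lemmas \ref{expo} and \ref{grow}, we can fix an integer $T\ge T_0$ such that (\ref{typ}) fails for $j=0$ with $\bP_x$-probability at most $\beta/2$, for every $x\in K$ and every initial $k$-vector outside $S$. We also require
\[
e^{-T}\le\beta,\qquad e^{\chi_kT/2}\ge8,\qquad\log(4eC_1Tc_ni_0)\le\delta T/4 .
\]
Put $\kappa_*=\bar m+3$ and $l_*=\kappa_*+2\bar m+3$.

Approximate $G_1,\dots,G_{i_0}$ in probability by continuous functions $\tilde G_i$ of the restriction of $(W,\bu)$ to an interval $[0,pT]$, so that
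\[
\bP_\mu\big(\min_i|X_0-\tilde G_i|\ge e^{-l_*}\big)<\beta/2 .
\]
Let $z_{j,i}$ be the value of $\tilde G_i$ on the noise increments and the control after time $jT$. We call $j$ \emph{located} if $\min_i|x_j-z_{j,i}|<e^{-l_*}$. By convergence in total variation, we may increase $p$ so that the index $p$ is unlocated with $\bP_x$-probability at most $3\beta/4$, for all $x\in K$.

\medskip\noindent\textbf{Step 2: Reduction to a volume estimate.}
Fix a ball $B_0$. Let $\Gamma_N(\omega)$ be the set of $x\in B_0$ for which (\ref{sq}) holds, at most $4\beta N$ indices $j<N$ are not typical, and at most $4\beta N$ are not located.

Failure of (\ref{typ}) and failure to be located are closed conditions, so Lemma \ref{freq} applies to each. For each $x$, the two numbers of exceptional indices are therefore almost surely at most
\[
3\beta N+C\int_0^{NT}\nu(X_t,u_t^x)\,dt+o(N).
\]
Put $\eta=\beta/(2CT)$, which depends neither on the scheme nor on $B_0$. For each $x\in B_0$, almost surely, for all large $N$,
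\begin{equation}
\int_0^{NT}\nu(X_t,u^x_t)\,dt\le\eta NT\quad\Longrightarrow\quad x\in\Gamma_N .
\label{impl}
\end{equation}
We will show that the Lebesgue measure of $\Gamma_N(\omega)$ decays exponentially. In Steps 3 to 5, $\omega$ is fixed, $N$ is large and $x\in\Gamma_N(\omega)$. By (\ref{sq}) and the Cauchy--Schwarz inequality, the sum of the $m_j$ over any set of at most $\varepsilon N$ indices is at most $C_1\sqrt\varepsilon\,TN$. We use this repeatedly.

\medskip\noindent\textbf{Step 3: Most blocks expand $E_j$.}
Call $j$ \emph{good} if it is typical and $g_j\ge(h-\delta)T$, and \emph{bad} otherwise. Since $|\xi_N|\ge|\xi_N|_S$, we have $\sum_{j<N}g_j\ge\sum_{j<N}\bar g_j+\log|\xi_0|_S$. Hence
\[
\sum_{j\text{ typical}}\big((h+\beta)T-g_j\big)\le2\beta TN+2n\sum_{j\text{ not typical}}m_j-\log|\xi_0|_S\le\varepsilon TN .
\]
The terms on the left are nonnegative by (\ref{typ}), and those with bad $j$ exceed $\delta T$. So at most $\varepsilon N$ indices are bad, and
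\begin{equation}
\log|\xi_{N-1}|=\sum_{j<N-1}g_j\ge(h-\delta-\varepsilon)TN\ge(h-2\delta)TN .
\label{jac}
\end{equation}

Let $a_j$ be the least singular value of $A_j|_{E_j}$. Let $a_j^\perp$ be the norm of the induced map $\bR^n/E_j\to\bR^n/E_{j+1}$, taken to be zero if $k=n$. We always have $a_j\ge e^{-m_j}$ and $a_j^\perp\le e^{m_j}$. Moreover
\[
a_j\ge e^{g_j}/\|\wedge^{k-1}A_j\|,\qquad a_j^\perp\le e^{-g_j}\|\wedge^{k+1}A_j\| .
\]
For good $j$ these give $a_j\ge e^{(\chi_k-2\delta)T}$ and $a_j^\perp\le e^{2\delta T}$, and therefore
\begin{equation}
a_j\ge1,\qquad4a_j^\perp a_j^{-2}\le\tfrac12e^{-\chi_kT}.
\label{dom}
\end{equation}

The following numbers will bound the logarithm of the curvature of the image of a $k$-plane. Set $\kappa_0=\kappa_*$ and
\[
\kappa_{j+1}=\begin{cases}\max(\kappa_j-\chi_kT,\ \kappa_*),&j\text{ good},\\ \kappa_j+6m_j,&j\text{ bad}.\end{cases}
\]
If $\kappa_{j+1}>\kappa_*$, then either $j$ is bad or $\kappa_{j+1}=\kappa_j-\chi_kT$. The total decrease of the sequence is at most its total increase, which is at most $\varepsilon TN$. So $\kappa_j>\kappa_*$ for at most $\varepsilon N$ indices. Call $j$ \emph{regular} if it is good and located and $\kappa_j=\kappa_*$. We have shown that all but $\varepsilon N$ indices are regular.

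\medskip\noindent\textbf{Step 4: Counting the classes.}
Put $l_j=\kappa_j+2m_j+3$, and let $Q_j$ be the cube containing $x_j$ in the standard grid of cubes of diameter $e^{-l_j}$. Two points of $\Gamma_N$ belong to the same \emph{class} if they have the same symbols up to time $(N+p)T$, the same bad indices, the same located indices, and the same $m_j$ and $Q_j$ for all $j<N$.

There are at most $e^{(R+\delta)TN}$ choices for the symbols, and $4^N$ for the two sets of indices. The $m_j$ are positive integers with sum at most $C_1TN$, which leaves at most $(eC_1T)^N$ choices. These data determine all the $f_j$, $z_{j,i}$, $\kappa_j$ and $l_j$. We now choose the cubes in turn.
\begin{itemize}
\item By (\ref{sq}), $m_0=O(\sqrt N)$, so there are $e^{O(\sqrt N)}$ choices for $Q_0$.
\item If $j\ge1$ is regular, then $l_j\le l_*$ and $x_j$ is within $e^{-l_*}$ of one of the points $z_{j,i}$. This leaves at most $c_ni_0$ choices for $Q_j$.
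\item If $j\ge1$ is not regular, the possible positions $x_j$, given $Q_{j-1}$, lie within $e^{m_{j-1}-l_{j-1}}$ of each other. Since $m_{j-1}-l_{j-1}+l_j\le5m_{j-1}+2m_j$, there are at most $c_ne^{n(5m_{j-1}+2m_j)}$ choices.
\end{itemize}
The logarithm of the number of classes is thus at most
\[
(R+\delta)TN+N\log(4eC_1Tc_ni_0)+\varepsilon TN+O(\sqrt N)\le(R+2\delta)TN .
\]

\medskip\noindent\textbf{Step 5: The volume of a class.}
Let $x$ and $\tilde x$ be in the same class, with $\tilde x-x\in E_0$. Put $d_j=\tilde x_j-x_j$, and let $A_j$ and $E_j$ refer to $x$. We claim that
\begin{equation}
\dist(d_j,E_j)\le e^{\kappa_j}|d_j|^2,\qquad j<N .
\label{flat}
\end{equation}
This is clear for $j=0$. Assume it for $j$, and write $M=e^{m_j}\ge2$. The two points share the cube $Q_j$, so $|d_j|\le e^{-\kappa_j}/(20M^2)$. The component of $d_j$ normal to $E_j$ therefore has length at most $|d_j|/(20M^2)$. They also share the map $f_j$, so
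\[
|d_{j+1}-A_jd_j|\le M|d_j|^2\le|d_j|/(20M).
\]
Since $a_j\ge1/M$, it follows that $|d_{j+1}|\ge a_j|d_j|/2$. Hence
\[
\dist(d_{j+1},E_{j+1})\le(a_j^\perp e^{\kappa_j}+M)|d_j|^2\le4a_j^{-2}(a_j^\perp e^{\kappa_j}+M)\,|d_{j+1}|^2 .
\]
The last coefficient is always at most $8M^3e^{\kappa_j}\le e^{\kappa_j+6m_j}$. For good $j$, by (\ref{dom}), it is at most $\frac12e^{\kappa_j-\chi_kT}+4e^{\bar m}\le\max(e^{\kappa_j-\chi_kT},e^{\kappa_*})$. This proves (\ref{flat}).

Let $Z$ be the intersection of a class with a translate of $E_0$, and let $Z'$ be its image under the diffeomorphism $f_{N-2}\circ\dots\circ f_0$. Then $Z'$ has diameter at most $1$. Cover the Grassmannian by finitely many sets of diameter at most $1/4$, measured by the norm of the difference of the orthogonal projections. Split $Z'$ into pieces according to the set containing $E_{N-1}$.

By (\ref{flat}), $\dist(d_{N-1},E_{N-1})\le|d_{N-1}|/20$. So for each piece there is a $k$-plane $E$ such that every difference $d$ of two of its points satisfies $\dist(d,E)\le|d|/2$. The piece is then a Lipschitz graph over a subset of $E$ of diameter at most $1$. Consequently the $k$-dimensional Hausdorff measure of $Z'$ is at most a constant $C$ depending only on $n$. By the area formula and (\ref{jac}),
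\[
\mathcal H^k(Z)\le Ce^{-(h-2\delta)TN}.
\]

\medskip\noindent\textbf{Step 6: Conclusion.}
Integrating over the translates of $E_0$ which meet $B_0$, and summing over the classes, we find that $\Gamma_N(\omega)$ has Lebesgue measure at most
\[
C'e^{(R-h+4\delta)TN}\le C'e^{-\delta TN}.
\]
By the Borel--Cantelli lemma and Fubini's theorem, for almost every $x\in B_0$, almost surely $x\notin\Gamma_N$ for all large $N$. By (\ref{impl}), $\liminf_tt^{-1}\int_0^t\nu\,ds\ge\eta$. As $B_0$ was arbitrary, the theorem follows from (\ref{gap}) and Fatou's lemma. \qed

\section{The critical rate}\label{verify}

In this section we give criteria for Assumptions \ref{A3} and \ref{A4}, combine the preceding theorems, and show that Assumption \ref{A4} cannot be omitted.

\subsection{Checking the assumptions}

Observability can be checked near a single point. The second criterion below allows the control to have fewer components than the state.

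\begin{proposition}\label{obs}
Assumption \ref{A3} holds in each of the following cases.
\begin{enumerate}[(i)]
\item The map $\phi$ is injective on some nonempty open set.
\item The set $\U$ lies in a Euclidean space, $\phi$ and $\bar\sigma$ are smooth near some point, and the gradients of the functions $\bar\sigma_{j_1}\cdots\bar\sigma_{j_m}\phi^i$, $m\ge0$, span $\bR^n$ at that point. Here the columns $\bar\sigma_j$ act as first order differential operators.
\end{enumerate}
\end{proposition}

\begin{proof}
The flow $F_{0,t}$ is almost surely a Borel function of $(W,\bu)$, because (\ref{sde}) can be solved in the filtration they generate. So is $u_t$ for each fixed $t$, by Lebesgue differentiation and stationarity. Since $X_0=F_{0,t}^{-1}(X_t)$, it is enough to find countably many guesses for the state at rational times, one of which is almost surely right.

In case (i), let $O$ be the open set. By ergodicity $X_t\in O$ for some integer $t$, and then $X_t=(\phi|_O)^{-1}(u_t)$.

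In case (ii), some $n$ of the listed functions form a chart on a small ball $O$. Almost surely $X$ stays in $O$ during some interval with rational endpoints. On the event that it does so during a given interval, $(\bar\sigma_j\varphi)(X_t)$ is the derivative there of the covariation of $\varphi(X)$ and $W^j$, for any smooth $\varphi$. By induction, on this event the chart coordinates of $X$ during the interval agree almost surely with Borel functions of $(W,\bu)$.
\end{proof}

\noindent For a matrix $A$, write $A^{[k]}=\frac d{dt}\wedge^ke^{tA}\big|_{t=0}$.

\begin{proposition}\label{inv}
Assumption \ref{A4} holds if $k=n$. It also holds if $\sigma$ does not depend on $x$ and one of the following is true.
\begin{enumerate}[(i)]
\item The matrix $\nabla_xb(x,w)$ does not depend on $w$.
\item No nonzero proper subspace of $\wedge^k\bR^n$ is invariant under $\nabla_xb(x,\phi(x))^{[k]}$ for $\mu$-a.e.\ $x$.
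\end{enumerate}
\end{proposition}

\begin{proof}
If $k=n$, then $\wedge^k\bR^n$ is a line and $S(x)=\{0\}$. Now let $\sigma$ be independent of $x$. The space $S(x)$ is measurable in $x$, being the kernel of the $\bP_x$-mean of the projection on $H^\perp$. By the Markov property, $\wedge^kV_t\,S(X_0)\subset S(X_t)$ almost surely. Under $\bP_\mu$ the two dimensions have the same law, so the inclusion is an equality.

Equation (\ref{vel}) has no martingale part, so $\|V_t-I\|\le e^{Ct}-1$. The law of $(X_0,X_t)$ is equivalent to $\mu\otimes\mu$ for every $t>0$. Thus for almost every pair $(x,y)$, the spaces $S(x)$ and $S(y)$ are at distance $O(t)$ for all small rational $t$. Hence $S(x)$ is almost everywhere a fixed proper subspace $S$, and $\wedge^kV_t\,S=S$ under $\bP_\mu$.

Differentiating in $t$ shows that $\nabla_xb(x,\phi(x))^{[k]}$ preserves $S$ for $\mu$-a.e.\ $x$. In case (ii), this gives $S=\{0\}$. In case (i), by continuity and the full support of $\mu$, all the matrices $\nabla_xb(x,w)^{[k]}$ preserve $S$. Hence so does $\wedge^k\nabla F_{s,t}$, for every control.
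\end{proof}

\subsection{Main result}

Theorems \ref{upper}, \ref{single} and \ref{lower}, together with Proposition \ref{inv}, now give the following.

\begin{theorem}\label{main}
Suppose Assumptions \ref{A1}--\ref{A4} hold. Then
\[
R^*=\sum_{i=1}^n\max(\chi_i,0).
\]
If $\chi_1>0$, each control process is optimal only from a Lebesgue null set of initial states. If $\chi_1<0$, $\sigma$ does not depend on $x$ and (\ref{outside}) holds, one control process is optimal from all initial states. Assumption \ref{A4} is automatic when $n=1$, and for dynamics of the form
\[
dX_t=\big(f(X_t)+g(u_t)\big)\,dt+\sigma(u_t)\,dW_t .
\]
\end{theorem}

\noindent For the following standard problem, no hypothesis on the solution is needed.

\begin{corollary}\label{model}
Let $f:\bR^n\to\bR^n$ be smooth and weakly dissipative, with bounded derivatives of all positive orders. Let $\ell$ be bounded, Lipschitz and nonconstant, with $\ell(x)\to\sup\ell$ as $|x|\to\infty$. For $a>0$, consider
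\[
dX_t=(f(X_t)+u_t)\,dt+dW_t,\qquad|u_t|\le a,\qquad L(x,w)=\ell(x)+\tfrac12|w|^2 .
\]
Then Assumptions \ref{A1}--\ref{A4} hold, and so $R^*=h$.
\end{corollary}

\begin{proof}
The unique minimiser $\phi$ is the projection of $-\nabla v$ on the ball $\U$, so only Assumption \ref{A3} needs proof. The zero control has an invariant law of full support, whence $\lambda<\sup\ell$. Thus $L\ge\lambda+c$ outside some closed ball $B$, with $c>0$. Let $\tau_B$ be the hitting time of $B$. It\^o's formula and Lemma \ref{basic}(iii) give $v(x)\ge c\,\bE_x\tau_B+\min_Bv$. The drift has linear growth, so $\bE_x\tau_B\to\infty$, and hence $v(x)\to\infty$, as $|x|\to\infty$.

For all small $y$, the function $v(x)-\langle y,x\rangle$ therefore has an interior minimum in a fixed large ball. So the range of $\nabla v$ contains a neighbourhood of $0$. By Sard's theorem there is a point where $|\nabla v|<a$ and $\nabla^2v$ is invertible. Near this point $\phi=-\nabla v$ is injective, and Proposition \ref{obs} applies.
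\end{proof}

\subsection{Failure without invariance}

Take $n=2$, $\sigma=I$, and $\psi$ as in Section \ref{illus} with $c=2\sqrt2$. Let $\U$ consist of $[-2\sqrt2,2\sqrt2]\times[-1,1]$ and one isolated point $*$. For $w\ne*$, set
\begin{align*}
b(x,w)&=(-x_1+\psi(x_1)+w_1,\ -3x_2+w_2),\\
L(x,w)&=(w_1+\psi(x_1))^2+(w_2+\tanh x_2)^2 .
\end{align*}
Let $\Theta$ be the rotation by a right angle, and set $b(x,*)=-x+\frac\pi2\Theta x$ and $L(x,*)=1$. We can take $v=0$ and $\lambda=0$. The feedback $\phi$ is Lipschitz and injective, and never equals $*$. So Assumptions \ref{A1}--\ref{A3} hold, with $\chi_1=1$, $\chi_2=-3$ and $h=1$. However, $S$ is the second coordinate axis, which the control $*$ does not preserve.

Consider the plan which follows $\phi$ for a time $(T-1)/2$, applies $*$ for unit time, and then follows $\phi$ again. Its velocity is $V_T=e^{-1}D_2\Theta D_1$. Here $D_1$ and $D_2$ are diagonal, and the logarithms of their entries are $T/2+o(T)$ and $-3T/2+o(T)$ in $L^1$, uniformly over initial states in a compact set. Since $\Theta$ exchanges the axes, $T^{-1}\log\|V_T\|\to-1$ in the same sense.

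So (\ref{plan}) holds for large $T$, with $q=2$ and the constant $1/2$. The scheme in the proof of Theorem \ref{upper}, built on this plan, has rate $T^{-1}\log2$ and average cost $1/T$ from every initial state. Both tend to zero, so the conclusion of Theorem \ref{lower} fails for every $R\in(0,h)$.

\section{Conclusion}

Under weak dissipativity, an ergodic problem in the strong formulation can forget the initial state in its value and still remember it in every optimal control. Under Assumptions \ref{A1}--\ref{A4}, the information needed per unit time is the sum of the positive exponents of the equation dual to the classical adjoint. For state-independent volatility and a drift satisfying (\ref{outside}), the sign of a nonzero top exponent then decides whether one control serves all initial states. We have not settled the boundary cases, namely the rate $R=h$ and the existence of a single optimal control when $\chi_1=0$. It would also be of interest to find the best cost at each rate below $h$, and the critical rate when Assumption \ref{A4} fails.

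\end{document}
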